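# The Exact Benefit of Being Distributional: Minimax Second-Order Bounds for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much Distributional Reinforcement Learning (DistRL) can gain over value-based RL in offline RL with Bellman complete function classes. Let $n$ be the number of samples per step divided by the horizon $H$ and the concentrability coefficient, let $\sigma^2$ be the variance of the optimal return, and let $d_Z$ and $d_F$ be the log-sizes of the distribution class and of its class of means. We prove that the minimax suboptimality is
$$\sqrt{\frac{d_F}{n}\cdot\min\Big\{1,\ \sigma^2+\frac{d_Z}{n}\Big\}},$$
up to universal constants when $H\ge\log n$ and up to one logarithm otherwise. The upper bound improves the known second-order bound: the distribution class leaves the leading term, and completeness is needed only for two moments. The lower bound holds under full distributional completeness and rules out higher-order bounds. We also show that a learner given only a complete value class cannot beat the square-root rate when the optimal return is deterministic, even with online interaction, on problems where DistRL attains a fast rate from passive data. Hence no choice of loss function can reproduce the second-order benefit of DistRL.

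## 1 Introduction

Value-based reinforcement learning (RL) fits the expected cost-to-go, whereas Distributional RL (DistRL) fits its whole law (Bellemare et al., 2017). Both usually act on the mean alone, so it is not clear why the rest of the law should help. In several settings the two approaches provably coincide (Lyle et al., 2019).

Wang, Oertell, Agarwal, Kallus and Sun (2024a) offered an explanation. They proved that DistRL with maximum likelihood enjoys *second-order bounds*, which scale with the variance of the return. In offline RL, the error is $O(1/N)$ from $N$ samples whenever the comparator's return is deterministic, while the standard guarantee is $O(1/\sqrt N)$.

An upper bound for one method does not show that other methods are worse, and later work gave reasons for doubt. Small-loss bounds, first proved for offline RL through DistRL (Wang et al., 2023), were recovered from a value class by changing the loss (Ayoub et al., 2024). Second-order bounds were then obtained without distributions in contextual bandits (Jia et al., 2024a; Pacchiano, 2024) and in regression (Li and Jun, 2025). Moreover, as Wang et al. (2024a) point out, DistRL needs a stronger completeness assumption and a larger function class, and these costs could cancel the gain.

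This leaves the motivating question open: is DistRL statistically better than the *best* value-based method, and if so, when and by how much? We answer it for offline RL under Bellman completeness.

Our contributions are the following.

1. We separate DistRL from all value-based learners. On problems with a complete value class, full coverage and a deterministic optimal return, every value-based learner has error $\Omega(1/\sqrt N)$ after $N$ online episodes. DistRL has error $\tilde O(1/N)$ from $N$ uniformly random episodes (Section 4).
2. We give an algorithm whose leading term depends only on the size of the *value* class. It needs completeness only for the mean and the variance, and its bound is never worse than the value-based one (Section 5).
3. We prove a matching lower bound, jointly in the sample size, horizon, coverage, variance and both class sizes. It also shows that DistRL has no higher-order bounds in offline RL, a possibility raised by Wang et al. (2024a) (Section 6).

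## 2 Related Works

**Instance-dependent bounds from DistRL.** The closest work is Wang et al. (2024a), which builds on Foster and Krishnamurthy (2021) and Wang et al. (2023). Wang et al. (2024b) show that particular plug-in estimators fail to be first- or second-order, which leaves open whether another value-based estimator succeeds. Our lower bounds hold for every estimator. Z. Wang et al. (2024) prove second-order bounds from a class of transition models, which we do not assume.

**Second-order bounds without distributions.** The bounds of Jia et al. (2024a), Pacchiano (2024) and Li and Jun (2025) scale with the variance of the *collected data*. We show that adapting to the variance of the *comparator* is a different problem, and that a value class is not enough for it.

**Variance weighting and moments.** Two-stage weighted regression has been used in offline RL under uniform coverage (Yin et al., 2022; Di et al., 2024). The latter work assumes that first- and second-moment backups of all bounded functions lie in the class. Bellman equations for moments are classical (Sobel, 1982), and Rowland et al. (2019) and Cho et al. (2024) study their role in DistRL. Our algorithm combines these ideas with Bellman-consistent pessimism (Xie et al., 2021) and with clipped bets in the style of Li and Jun (2025). Moving a nuisance class into a lower-order term by sample splitting is a familiar theme (Foster and Syrgkanis, 2023).

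**Lower bounds.** Hiding the reachable states in a random subset of a large state space is due to Foster et al. (2022). Jia et al. (2024b) transfer lower bounds of this kind to trajectory data. Xi and Xie (2026) hide low-variance states among high-variance ones to prove a horizon gap between offline and generative access under completeness. We use the same hiding device. Our new ingredient is a construction that hides a whole path of return distributions, preserves distributional completeness, and charges the distribution class and the value class separately.

## 3 Preliminaries

**Offline RL.** We use the setting of Wang et al. (2024a). An MDP has horizon $H$, a known initial distribution, and nonnegative costs whose sum lies in $[0,1]$. A policy $\pi$ has return $Z^\pi=\sum_h c_h$, value $V^\pi=\mathbb E Z^\pi$, action values $Q_h^\pi$ and state-action occupancies $d_h^\pi$. The optimal value is $V^\star=\min_\pi V^\pi$.

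The learner has a finite policy class $\Pi$ and independent datasets $\mathcal D_1,\dots,\mathcal D_H$. Each $\mathcal D_h$ contains $N$ i.i.d. tuples $(x,a,c,x')$ with $(x,a)\sim\nu_h$. The concentrability of $\pi$ is $C^\pi=\max_h\|\mathrm d d_h^\pi/\mathrm d\nu_h\|_\infty$.

**Bellman operators.** Given $(x,a)$ at step $h$, draw $(c,x')$ from the MDP and $a'\sim\pi_{h+1}(x')$. The distributional backup $\mathcal T_h^{\pi,D}z(x,a)$ is the law of $c+y$ with $y\sim z(x',a')$. With $Y=c+f(x',a')$, the ordinary backup and the two-moment backup are
$$\mathcal T_h^\pi f(x,a)=\mathbb E[Y],\qquad \mathcal T_h^{\pi,M}(f,w)(x,a)=\big(\mathbb E[Y],\ \operatorname{Var}(Y)+\mathbb E[w(x',a')]\big).$$

**Function classes.** All classes are finite products over $h\in[H]$, and at step $H+1$ they contain only zero. A *distribution class* $\mathcal Z$ consists of maps from $(x,a)$ to laws on $[0,1]$. A *moment class* $\mathcal G$ consists of pairs $(f,w)$ of $[0,1]$-valued functions, read as a mean and a variance. In either case the *value class* $\mathcal F=\prod_h\mathcal F_h$ collects the distinct mean functions.

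**Assumption 3.1 (Distributional completeness).** $\mathcal T_h^{\pi,D}\mathcal Z_{h+1}\subseteq\mathcal Z_h$ for all $\pi\in\Pi$ and $h\in[H]$.

**Assumption 3.2 (Two-moment completeness).** $\mathcal T_h^{\pi,M}\mathcal G_{h+1}\subseteq\mathcal G_h$ for all $\pi\in\Pi$ and $h\in[H]$.

By the law of total variance, Assumption 3.1 implies Assumption 3.2 for the means and variances of $\mathcal Z$, and then $|\mathcal F|\le|\mathcal G|\le|\mathcal Z|$. Assumption 3.2 implies ordinary completeness, $\mathcal T_h^\pi\mathcal F_{h+1}\subseteq\mathcal F_h$.

**Learners.** A *value-based learner* is any procedure whose inputs are $\Pi$, $\mathcal F$ and the data. It may use any loss, estimate variances in any way, and output any policy. A *distributional learner* also receives $\mathcal Z$. We write $\lesssim$ and $\asymp$ for relations up to universal constants, and set $0/0=0$.

## 4 Warmup: Value-Based RL Cannot Be Second-Order

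**Theorem 4.1.** Let $N\ge2$ and $H=\lceil\log_2N\rceil+7$. There are a policy class $\Pi$, a value class $\mathcal F$ with $|\mathcal F_h|=2$, and a family of two-action MDPs, each of which satisfies the following.

1. $\Pi$ contains an optimal policy whose return is deterministic.
2. The uniformly random policy covers every policy, with concentrability at most 16.
3. $\mathcal F$ is the value class of some $\mathcal Z$ that satisfies Assumption 3.1 and has $|\mathcal Z_h|\le4$.

Every value-based learner that runs $N$ adaptively chosen episodes has $V^{\hat\pi}-V^\star\ge1/(32\sqrt N)$ with probability at least $1/3$ on some member of the family. Given $\mathcal Z$ and $N$ uniformly random episodes, a distributional learner has $V^{\hat\pi}-V^\star\lesssim\log^3(N)/N$ with probability at least $0.99$.

In this family the data mix quiet and noisy states that share the same values. The distribution class tells them apart, and the value class does not.

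### 4.1 Proof of Theorem 4.1

We use a standard fact about large state spaces.

**Lemma 4.2 (Relabeling).** At each of $H$ steps, independently, split the labels $[kS]$ uniformly at random into $k$ colors of size $S$. Consider a process that makes at most $M$ draws per step. In each draw it chooses a color, as a randomized function of its past, and receives a uniform label of that color. Its law is within total variation $HM^2/S$ of the process in which every label is uniform on $[kS]$, whatever the color.

*Proof.* Suppose $i$ draws have been made at the current step. In both processes the next label is unseen with probability at least $1-i/S$. By symmetry it is then uniform on the unseen labels. Couple the draws one at a time. ∎

**Construction.** Let $\varepsilon=1/(16\sqrt N)$ and, for $\theta\in\{0,1\}$, let
$$\mu_\theta=\tfrac12\delta_{1/2}+\tfrac12\operatorname{Ber}(\tfrac12+4\theta\varepsilon).$$
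This law has mean $\frac12+2\theta\varepsilon$. Costs are paid only at step $H$.

At the initial state, the action *safe* leads to an absorbing state with final cost $\frac12+\varepsilon$, and the action *enter* leads to a quiet state. Each step $h\ge2$ has $S$ quiet and $S$ noisy states, and every transition into a color is uniform on that color. There is a secret key $k_2,\dots,k_{H-1}\in\{0,1\}$. Playing $k_h$ preserves the color, and the other action resamples it uniformly.

Let $\zeta(x)=\delta_{1/2}$ for quiet $x$ and $\zeta(x)=\operatorname{Ber}(\frac12)$ for noisy $x$. The final cost at $x$ has law $\zeta(x)$ if $\theta=0$, and law $\mu_1$ if $\theta=1$. The class $\Pi$ consists of the $2^H$ fixed action sequences.

**Properties.** Entering has value $\frac12+2\theta\varepsilon$ under any continuation. So entering and playing the key is optimal when $\theta=0$, and *safe* is optimal when $\theta=1$. Both returns are deterministic, which gives item 1.

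The uniform policy enters with probability $1/2$. It then visits each reachable color with probability at least $1/4$ and takes each action with probability $1/2$. This gives item 2.

For item 3, let every function equal $\delta_{1/2+\varepsilon}$ on the safe branch. On the other branch, $\mathcal Z_h$ contains the constants $\mu_0$ and $\mu_1$, together with:

- $\zeta$, if $h=H$;
- for each $k\in\{0,1\}$, the function equal to $\zeta(x)$ when $a=k$ and to $\mu_0$ otherwise, if $1<h<H$;
- $\delta_{1/2}$, if $h=1$.

For $h\ge2$ and a fixed action, each function reduces to $\zeta$, $\mu_0$ or $\mu_1$. The backups of these three are on the list, so $\mathcal Z$ is complete. Its means are the constants $\frac12$ and $\frac12+2\varepsilon$. Note that $\mathcal Z$ depends on neither $\theta$ nor the key.

**Upper bound.** Split the episodes into $H$ groups to get $\lfloor N/H\rfloor$ independent tuples per step. Theorem 5.1 below gives error $O(H^3/N)$. (The claim is trivial if $N<2H$.)

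**Lower bound.** Draw the colorings and the key uniformly. By Lemma 4.2 we may treat labels as independent noise, at a cost that vanishes as $S\to\infty$.

Let $\mathbb P_\theta$ be the law of the interaction in which every entering episode pays an independent draw from $\mu_\theta$. For $\theta=1$ this is the true law. For $\theta=0$, an episode that departs from the key ends in a uniform color and so pays a draw from $\mu_0$. The true interaction therefore agrees with $\mathbb P_0$ until the key is played. Under $\mathbb P_0$ the key is independent of the transcript, so it is played with probability at most $N2^{-(H-2)}\le1/32$.

Next, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le N\chi^2(\mu_1\|\mu_0)=32N\varepsilon^2=1/8$, so Pinsker's inequality gives total variation at most $1/4$. For large $S$, the two hypotheses are thus within total variation $1/3$. Under one of them, with probability at least $1/3$, the output puts mass at least $1/2$ on the wrong first action. This costs at least $\varepsilon/2$. ∎

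### 4.2 Realizability of the Return Distribution Is Not Enough

One might hope to keep ordinary completeness and only ask that $\mathcal Z$ contain the true return distributions. This also fails.

**Proposition 4.3.** For each $N$ there is a family of offline problems with $H=3$ and a common class $\mathcal Z$ with $|\mathcal Z_h|=2$, with the following properties. The class $\mathcal Z$ contains the return distributions of all policies, its value class is complete, and an optimal policy has $C^{\pi^\star}\le4$ and a deterministic return. Every learner given $\mathcal Z$ has error at least $1/(32\sqrt N)$ with probability at least $1/3$ on some member.

The proof is in Appendix A. To reject a wrong candidate quickly, a learner must know where the Bellman targets of *that candidate* are noisy. Assumption 3.2 supplies this information.

## 5 Second-Order Bounds from Two Moments

Our algorithm first learns variances, at the accuracy that $|\mathcal G|$ allows. It then keeps one variance function for each mean function and tests the means on fresh data. The second stage needs a union bound only over $\mathcal F$.

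Both stages reject a candidate if some bet against it wins too much. Let
$$\beta_{\mathcal F}=\log\frac{8|\Pi||\mathcal F|^2}{\delta},\qquad \beta_{\mathcal G}=\log\frac{8|\Pi||\mathcal G|^2}{\delta},\qquad r=\sqrt{\beta_{\mathcal F}/\beta_{\mathcal G}}\le1.$$
Fix a policy $\pi$, a candidate $g=(f,w)$ and a challenger $g'=(f',w')$. For each tuple at step $h$, independently draw $a'\sim\pi_{h+1}(x')$ and set
$$Y=c+f_{h+1}(x',a'),\qquad U=(Y-f_h)^2+w_{h+1}(x',a'),$$
$$\Delta=f_h'-f_h,\qquad u=w_h'+\Delta^2,$$
where step-$h$ functions are evaluated at $(x,a)$. The three bets are
$$\xi^{\rm mean}=\frac{\Delta(Y-f_h)}{16},\qquad \xi^{\rm var}=\frac{u-w_h}{u+w_h}\cdot\frac{U-w_h}{20},\qquad \xi^{\rm wt}=\frac{\Delta}{w_h+|\Delta|/r}\cdot\frac{Y-f_h}{8}.$$
Since $|Y-f_h|\le2$ and $U\in[0,5]$, each lies in $[-\frac14,\frac14]$. Only $\xi^{\rm var}$ depends on $w'$. The *score* of a bet on a dataset is $\sum\log(1+\xi)$, summed over all tuples at all steps.

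**Algorithm 1: Pessimism with Two Moments**

**Input:** datasets, moment class $\mathcal G$, policy class $\Pi$, confidence $\delta$.

1. Split each $\mathcal D_h$ into two halves of $m=\lfloor N/2\rfloor$ tuples.
2. For each $\pi$, let $\mathcal G_\pi$ contain those $g\in\mathcal G$ whose first-half scores for $\xi^{\rm mean}$ and $\xi^{\rm var}$ are at most $\beta_{\mathcal G}$, for every $g'\in\mathcal G$.
3. For each $f$ that is the mean of some member of $\mathcal G_\pi$, fix one such member as its *representative*.
4. Let $\mathcal F_\pi$ contain those $f$ whose representative has second-half scores for $\xi^{\rm mean}$ and $\xi^{\rm wt}$ at most $\beta_{\mathcal F}$, for every $f'\in\mathcal F$.
5. **Output** $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{f\in\mathcal F_\pi}\mathbb E_\pi[f_1(x_1,a_1)]$, or any policy if some $\mathcal F_\pi$ is empty.

**Theorem 5.1 (Upper bound).** Let $N\ge2$ and suppose Assumption 3.2 holds. With probability at least $1-\delta$, for every comparator $\tilde\pi\in\Pi$, Algorithm 1 satisfies
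$$V^{\hat\pi}-V^{\tilde\pi}\lesssim\sqrt{\frac{\beta_{\mathcal F}}{n}\cdot\min\Big\{1,\ \sigma^2+\frac{\beta_{\mathcal G}}n\Big\}},$$
where $n=N/(HC^{\tilde\pi})$ and $\sigma^2=\operatorname{Var}(Z^{\tilde\pi})$.

The algorithm needs no knowledge of $\sigma$ or $C^{\tilde\pi}$. In this notation, the offline bound of Wang et al. (2024a) is
$$\sigma\sqrt{H\beta_{\mathcal Z}/n}+H^{1.5}\beta_{\mathcal Z}/n,\qquad \beta_{\mathcal Z}=\log(H|\Pi||\mathcal Z|/\delta),$$
under Assumption 3.1. Ours is at most $\sigma\sqrt{\beta_{\mathcal F}/n}+\sqrt{\beta_{\mathcal F}\beta_{\mathcal G}}/n$. Their class need not be a product, but taking the product of its projections multiplies its log-size by at most $H$, so our bound is no worse in that case either.

However large $\mathcal G$ is, our bound never exceeds the value-based rate $\sqrt{\beta_{\mathcal F}/n}$. It can also beat both earlier rates by a polynomial factor. For fixed $H$ and $\beta_{\mathcal F}$, with $\sigma=0$ and $\beta_{\mathcal Z}=\sqrt n$, both are $n^{-1/2}$, while ours is $n^{-3/4}$.

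### 5.1 Proof of Theorem 5.1

For a policy $\pi$ and a candidate $g=(f,w)$, write $(f_h^\dagger,w_h^\dagger)=\mathcal T_h^{\pi,M}g_{h+1}$ and
$$\Delta_h=f_h^\dagger-f_h,\qquad D_h=\Delta_h^2+\Big(\sqrt{w_h}-\sqrt{w_h^\dagger}\Big)^2.$$
The next two lemmas are proved in Appendix B.

**Lemma 5.2 (Confidence sets).** With probability at least $1-\delta$, for all $\pi\in\Pi$, we have $Q^\pi\in\mathcal F_\pi$, and the representative of every $f\in\mathcal F_\pi$ satisfies
$$\sum_h\mathbb E_{\nu_h}D_h\lesssim\frac{\beta_{\mathcal G}}N,\qquad \sum_h\mathbb E_{\nu_h}\Delta_h^2\lesssim\frac{\beta_{\mathcal F}}N,\qquad \sum_h\mathbb E_{\nu_h}\frac{\Delta_h^2}{w_h+|\Delta_h|/r}\lesssim\frac{\beta_{\mathcal F}}N.\tag{1}$$

**Lemma 5.3 (Variance propagation).** For every $\pi$, $g$ and $h$,
$$\sqrt{\mathbb E_\pi w_h}\le\sqrt{\operatorname{Var}(Z^\pi)}+\sum_{t\ge h}\sqrt{\mathbb E_\pi D_t}.$$

Work on the event of Lemma 5.2. Let $f$ attain the maximum for $\tilde\pi$ in Step 5, let $(f,w)$ be its representative, and write $C=C^{\tilde\pi}$. Using $Q^{\hat\pi}\in\mathcal F_{\hat\pi}$, the choice of $\hat\pi$, and telescoping,
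$$V^{\hat\pi}-V^{\tilde\pi}\le\mathbb E_{\tilde\pi}f_1-V^{\tilde\pi}=-\sum_h\mathbb E_{\tilde\pi}\Delta_h\le\sum_h\mathbb E_{\tilde\pi}|\Delta_h|=:\mathcal E.$$

By Cauchy–Schwarz, a change of measure and the second bound in (1), we have $\mathcal E\lesssim\sqrt{\beta_{\mathcal F}/n}$. This is the first branch of the minimum.

In the same way, Lemma 5.3 and the first bound in (1) give $\mathbb E_{\tilde\pi}w_h\lesssim\sigma^2+\beta_{\mathcal G}/n$. The third bound then gives
$$\mathcal E^2\le\Big(\sum_h\mathbb E_{\tilde\pi}w_h+\frac{\mathcal E}r\Big)\sum_h\mathbb E_{\tilde\pi}\frac{\Delta_h^2}{w_h+|\Delta_h|/r}\lesssim\frac{\beta_{\mathcal F}}n\Big(\sigma^2+\frac{\beta_{\mathcal G}}n\Big)+\mathcal E\,\frac{C\sqrt{\beta_{\mathcal F}\beta_{\mathcal G}}}N.$$
Solving for $\mathcal E$ and using $C/N\le1/n$ gives the second branch. ∎

## 6 The Minimax Rate of Offline DistRL

Fix $H$, $N$, $C$, $\sigma$ and budgets $d_F\le d_Z$. Consider all offline problems in which

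- Assumption 3.1 holds,
- $\log(|\Pi||\mathcal F|)\le d_F$ and $\log(|\Pi||\mathcal Z|)\le d_Z$, and
- $\Pi$ contains an optimal policy with $C^{\pi^\star}\le C$ and $\operatorname{Var}(Z^{\pi^\star})\le\sigma^2$.

Let $\varepsilon^\star$ be the infimum of the errors that some distributional learner guarantees with probability at least $3/4$ on all of these problems.

**Theorem 6.1 (Minimax rate).** There is a universal constant $c_0$ such that the following holds for $H\ge8$, $C\ge16$, $\sigma\in[0,\frac12]$ and $c_0H\log H\le d_F\le d_Z$. Let $n=N/(HC)$ and
$$\rho=\min\Bigg\{1,\sqrt{\frac{d_F}n\cdot\min\Big\{1,\ \sigma^2+\frac{d_Z}n\Big\}}\Bigg\},\qquad \ell=1+\frac{\log\max\{1,n/d_Z\}}H.$$
Then
$$\rho/\ell\ \lesssim\ \varepsilon^\star\ \lesssim\ \rho.$$
The lower bound holds even if $|\Pi|=2$, the $\nu_h$ are known, and $|Z^{\pi^\star}-V^\star|\le\sigma$ almost surely.

We have $\ell\le2$ whenever $H\ge\log n$. The condition on $d_F$ says that the value class may contain polynomially many functions per step.

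**When DistRL is better.** Take $d_Z\ge n$, so that $\ell=1$. The theorem shows that, under ordinary completeness alone, value-based learners have minimax error $\asymp\min\{1,\sqrt{d_F/n}\}$ for every $\sigma$, including zero. For the matching upper bound, run Step 4 on all of $\mathcal F$ with $\xi^{\rm mean}$ alone.

Hence, for $d_F\le n$ and up to the factor $\ell$, a complete distribution class multiplies the minimax error by
$$\sqrt{\min\{1,\ \sigma^2+d_Z/n\}}.$$
It helps exactly when the optimal return has low variance and the class is small enough to be learned.

**No higher-order bounds.** The upper bound uses two moments, while the lower bound gives the learner full distributions. In the hard instances, the $k$-th absolute central moment of the optimal return is at most $\sigma^k$. For $k\ge2$ this is the smallest value compatible with variance $\sigma^2$. So small higher moments of the comparator cannot improve the rate.

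### 6.1 Proof of Theorem 6.1

The upper bound is Theorem 5.1. For the lower bound, we move from one return distribution to another in small steps that the learner cannot detect. Each step costs some class size, but a step that preserves means costs almost nothing in $\mathcal F$. We spend $d_Z$ to turn a deterministic return into one with variance about $d_Z/n$. We then spend $d_F$ to hide a shift of the mean inside that variance.

**Definition 6.2 (Blocks).** A *block* from $\mu$ to $\mu'$ consists of a finite set $\Omega$ of laws on $[0,1]$ and probability vectors $R_0,R_1$ on $\Omega$ whose mixtures are $\mu$ and $\mu'$. It must be of one of two kinds, each with a parameter $p$ and a size $K$.

- *Regular:* $|R_1-R_0|\le R_0/8$ entrywise. Set $p=\frac12$, $\chi=\sum_\omega(R_1(\omega)-R_0(\omega))^2/R_0(\omega)$, and $K=\lceil100H^2\exp(64N\chi/C)\rceil$.
- *Seed:* $|\Omega|=2$, $R_0=(1,0)$ and $R_1=(1-\frac p2,\frac p2)$ with $0<p\le\frac12$. Set $K=\lceil100\exp(640(N/C)\,p\log(e/p))\rceil$.

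A block is *neutral* if all laws in $\Omega$ have the same mean.

**Lemma 6.3 (Hidden path).** Let $C\ge16$ and $2B+2\le H$. For $b\in[B]$, take a block of size $K_b$ from $\mu_{b-1}$ to $\mu_b$, with at most one seed among them. Suppose the mean of $\mu_B$ exceeds that of $\mu_0$ by $4\varepsilon>0$. Then there is a family of problems with common $\nu$, $\Pi$ and $\mathcal Z$, where $|\Pi|=2$, such that:

1. Assumption 3.1 holds. An optimal policy in $\Pi$ has concentrability at most $C$, and its return is deterministic or has law $\mu_0$.
2. $\log|\mathcal Z|\le H\log H+\sum_b\log K_b$ and $\log|\mathcal F|\le H\log H+\sum_{b\text{ not neutral}}\log K_b$.
3. Every learner has error at least $\varepsilon$ with probability at least $1/3$ on some member.

The proof is in Appendix C. To apply the lemma, let
$$L=\lfloor H/4\rfloor-1\asymp H,\qquad\alpha_F=\min\{1,d_F/n\},\qquad\alpha_Z=\min\{1,d_Z/n\}.$$
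There is room for $2L+1$ blocks. For a spread $s\in(0,\frac12]$, define
$$\mu(q,\kappa)=(1-q)\delta_{1/2}+q\tfrac{1+\kappa}2\delta_{1/2+s}+q\tfrac{1-\kappa}2\delta_{1/2-s},$$
which has mean $\frac12+sq\kappa$.

**Shifting the mean.** Let $\kappa\le1/10$. Go from $\mu(q,0)$ to $\mu(q,\kappa)$ in $L$ equal steps, taking $\Omega$ to be the three point masses. Each block is regular, with $\chi\le2q\kappa^2/L^2$. Therefore
$$\sum\log K_b\lesssim H\log H+nq\kappa^2.\tag2$$

**Creating variance.** Let $0<q\le1/4$, $\Omega=\{\delta_{1/2},\mu(1,0)\}$ and $q_k=q\,(k+20)^2/(L+20)^2$. Use a seed from $\delta_{1/2}$ to $\mu(q_0,0)$, then a block from $\mu(q_k,0)$ to $\mu(q_{k+1},0)$ for each $0\le k<L$. All of these blocks are neutral.

Since $q_{k+1}/q_k\le(21/20)^2<9/8$, the last $L$ blocks are regular, with
$$\chi\le2(q_{k+1}-q_k)^2/q_k\le9q/L^2.$$
The seed has $p=2q_0\asymp q/H^2$. Therefore
$$\sum\log K_b\lesssim H\log H+nq\Big(1+\frac{\log(1/q)}H\Big).\tag3$$

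Let $\eta\le1/10$ be a small universal constant, and then take $c_0$ large. We use two paths.

*First path (if $\sigma>0$).* Take $s=\sigma$, $q=1$ and $\kappa=\eta\sqrt{\alpha_F}$, and only shift the mean. Here $\mu_0$ is uniform on $\frac12\pm\sigma$. By (2), both log-sizes are $O(H\log H+\eta^2d_F)$, which is within budget. Lemma 6.3 gives $\varepsilon^\star\gtrsim\sigma\sqrt{\alpha_F}$.

*Second path.* Take $s=\frac12$, $q=\eta\alpha_Z/\ell$ and $\kappa=\eta\sqrt{\alpha_F/\alpha_Z}$. Create variance and then shift the mean. Here $\mu_0=\delta_{1/2}$, so the optimal return is deterministic.

Only (2) counts towards $\mathcal F$, and $nq\kappa^2\le\eta^3d_F$. Also $1+\log(1/q)/H\le\ell\,(2+\log(1/\eta))$, so (3) is $O(H\log H+\eta\log(1/\eta)\,d_Z)$. Both budgets are met, and Lemma 6.3 gives $\varepsilon^\star\gtrsim q\kappa\gtrsim\sqrt{\alpha_F\alpha_Z}/\ell$.

Since $\rho\le\sigma\sqrt{\alpha_F}+\sqrt{\alpha_F\alpha_Z}$, the two paths prove the theorem. ∎

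## 7 Conclusion

We determined the minimax rate of offline DistRL under Bellman completeness. Its advantage over value-based RL is information-theoretic, and it comes from knowing where Bellman targets are noisy. Two moments carry all of this advantage, and their complexity enters only a lower-order term.

Like earlier version-space methods, Algorithm 1 is not computationally efficient. The sharp rate is for finite classes and independent transition tuples, although the separation in Theorem 4.1 also covers trajectories and online interaction. We leave open the sharp horizon dependence for trajectory data, and whether the factor $\ell$ is needed at short horizons.

## References

- A. Ayoub, K. Wang, V. Liu, S. Robertson, J. McInerney, D. Liang, N. Kallus, C. Szepesvári (2024). Switching the loss reduces the cost in batch reinforcement learning. ICML.
- M. Bellemare, W. Dabney, R. Munos (2017). A distributional perspective on reinforcement learning. ICML.
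- T. Cho, S. Han, S. Ju, D. Kim, K. Lee, J. Lee (2024). Bellman unbiasedness: Toward provably efficient distributional reinforcement learning with general value function approximation. arXiv:2407.21260.
- Q. Di, H. Zhao, J. He, Q. Gu (2024). Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. ICLR.
- D. Foster, A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.
- D. Foster, V. Syrgkanis (2023). Orthogonal statistical learning. Annals of Statistics.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei (2024a). How does variance shape the regret in contextual bandits? NeurIPS.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei (2024b). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
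- Y. Li, K.-S. Jun (2025). Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584.
- C. Lyle, M. Bellemare, P. Castro (2019). A comparative analysis of expected and distributional reinforcement learning. AAAI.
- A. Pacchiano (2024). Second order bounds for contextual bandits with function approximation. arXiv preprint.
- M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. Bellemare, W. Dabney (2019). Statistics and samples in distributional reinforcement learning. ICML.
- M. Sobel (1982). The variance of discounted Markov decision processes. Journal of Applied Probability.
- K. Wang, K. Zhou, R. Wu, N. Kallus, W. Sun (2023). The benefits of being distributional: Small-loss bounds for reinforcement learning. NeurIPS.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun (2024a). More benefits of being distributional: Second-order bounds for reinforcement learning. arXiv:2402.07198.
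- K. Wang, N. Kallus, W. Sun (2024b). The central role of the loss function in reinforcement learning. arXiv:2409.12799.
- Z. Wang, D. Zhou, J. Lui, W. Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- A. Wyner (1975). The common information of two dependent random variables. IEEE Transactions on Information Theory.
- S. Xi, T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.
- M. Yin, Y. Duan, M. Wang, Y.-X. Wang (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. ICLR.

# Appendices

## A Proof of Proposition 4.3

Use $\varepsilon$, $\mu_\theta$ and the first step from Section 4.1. Step 2 has $S$ quiet and $S$ noisy states. Step 3 has states $o,+,-$ besides the safe state.

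- If $\theta=0$, quiet states move to $o$ and noisy states move uniformly to $\{+,-\}$. All three final states cost $\frac12$.
- If $\theta=1$, both colors move to $o,+,-$ with probabilities $\frac12,\ \frac14+2\varepsilon,\ \frac14-2\varepsilon$. The final costs are $\frac12,1,0$ respectively.

The return distributions $z^\theta$ depend on neither the coloring nor the policy. Take $\mathcal Z_h=\{z_h^0,z_h^1\}$, with means $Q_h^0,Q_h^1$. In model $\theta$, the backup of zero is $Q_3^\theta$, the backup of $Q_3^i$ is $Q_2^{i\theta}$, and the backup of $Q_2^i$ is $Q_1^i$. So the value class is complete.

Let $\nu_1$ be uniform on the two actions. Let $\nu_2$ be half on the safe state and half uniform on the labels, and let $\nu_3$ be uniform on the safe state and $o$. There is one action at steps 2 and 3. In both models the optimal policy has concentrability at most 4 and a deterministic return.

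Draw the coloring uniformly. By Lemma 4.2, up to an error that vanishes as $S\to\infty$, the only informative data are at most $N$ independent draws from $\{o,+,-\}$, distributed as $\mu_\theta$ is on $\{\frac12,1,0\}$. The last paragraph of Section 4.1 completes the proof. ∎

## B Proofs for the Upper Bound

**Lemma B.1.** Let $\xi_i\in[-\frac12,\frac12]$ be independent and let $X=\sum_i\log(1+\xi_i)$. For any $\beta>0$:

(a) if every $\xi_i$ has mean zero, then $\Pr(X>\beta)\le e^{-\beta}$;

(b) in general, $\Pr\big(X<\sum_i\mathbb E[\xi_i-2\xi_i^2]-\beta\big)\le e^{-\beta}$.

*Proof.* In case (a), $\mathbb Ee^X=1$. For (b), the inequality $(1+\xi)^{-1}\le1-\xi+2\xi^2$ gives $\mathbb Ee^{-X}\le\exp(-\sum_i\mathbb E[\xi_i-2\xi_i^2])$. Apply Markov's inequality in both cases. ∎

**Proof of Lemma 5.2.** The first stage has $2|\Pi||\mathcal G|^2$ bets. Conditionally on the first stage, the representatives are fixed and the second stage has at most $2|\Pi||\mathcal F|^2$ bets. Apply Lemma B.1 to each bet with the threshold $\beta$ of its stage. With probability at least $1-\delta$, every mean-zero bet scores at most $\beta$, and every bet that scores at most $\beta$ satisfies
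$$\sum_h\mathbb E_{\nu_h}[\xi-2\xi^2]\le2\beta/m.\tag4$$

*The truth survives.* By Assumption 3.2 and backward induction, $\mathcal G$ contains the true means and variances of the cost-to-go of $\pi$. For this candidate, $Y-f_h$ and $U-w_h$ have conditional mean zero, so it lies in $\mathcal G_\pi$. Hence $Q^\pi$ has a representative. Its second-stage bets have mean zero whatever its variance component is, so $Q^\pi\in\mathcal F_\pi$.

*First stage.* Fix $g\in\mathcal G_\pi$ and use the challenger $(f^\dagger,w^\dagger)$. It lies in $\mathcal G$ by completeness and the product structure. For this challenger,
$$\mathbb E[Y-f_h\mid x,a]=\Delta_h,\qquad\mathbb E[U\mid x,a]=w_h^\dagger+\Delta_h^2=u.$$
Let $\Lambda_h=(\sqrt u-\sqrt{w_h})^2$. We have $|Y-f_h|\le2$ and $\mathbb E[(U-w_h)^2\mid x,a]\le5(u+w_h)$. So, conditionally on $(x,a)$,
$$\mathbb E[\xi^{\rm mean}-2(\xi^{\rm mean})^2]\ge\frac{\Delta_h^2}{32},\qquad \mathbb E[\xi^{\rm var}-2(\xi^{\rm var})^2]\ge\frac{(u-w_h)^2}{40(u+w_h)}\ge\frac{\Lambda_h}{40}.$$
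By (4),
$$\sum_h\mathbb E_{\nu_h}\Delta_h^2\le\frac{64\beta_{\mathcal G}}m,\qquad\sum_h\mathbb E_{\nu_h}\Lambda_h\le\frac{80\beta_{\mathcal G}}m.\tag5$$
Since $|\sqrt u-(w_h^\dagger)^{1/2}|\le|\Delta_h|$, we have $D_h\le3\Delta_h^2+2\Lambda_h$. This proves the first bound in (1).

*Second stage.* Let $g$ represent $f\in\mathcal F_\pi$, and use the challenger $f^\dagger\in\mathcal F$. The bet $\xi^{\rm mean}$ gives the second bound in (1), exactly as above.

Let $\psi=\Delta_h/(w_h+|\Delta_h|/r)$. Then $|\psi|\le r$ and $\psi^2w_h\le\psi\Delta_h$. Also $\mathbb E[(Y-f_h)^2\mid x,a]\le u\le2w_h+2\Lambda_h$. Conditionally on $(x,a)$,
$$\mathbb E[\xi^{\rm wt}-2(\xi^{\rm wt})^2]\ge\frac{\psi\Delta_h}8-\frac{\psi^2(w_h+\Lambda_h)}{16}\ge\frac{\psi\Delta_h-r^2\Lambda_h}{16}.$$
By (4) and (5),
$$\sum_h\mathbb E_{\nu_h}[\psi\Delta_h]\le\frac{32\beta_{\mathcal F}+80r^2\beta_{\mathcal G}}m=\frac{112\beta_{\mathcal F}}m.$$
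This is the third bound in (1). ∎

**Proof of Lemma 5.3.** Along a trajectory of $\pi$, define the random vector
$$v_h=\Big(\sum_{t<h}c_t+f_h(x_h,a_h)-V^\pi,\ \sqrt{w_h(x_h,a_h)}\Big)\in\mathbb R^2.$$
Define $v_h^\dagger$ in the same way from $(f_h^\dagger,w_h^\dagger)$, and write $\|v\|=(\mathbb E_\pi|v|^2)^{1/2}$.

Conditioning on the trajectory up to $(x_h,a_h)$ and using the definition of $\mathcal T_h^{\pi,M}$ gives $\|v_{h+1}\|=\|v_h^\dagger\|$. Also $|v_h-v_h^\dagger|^2=D_h$. By the triangle inequality,
$$\|v_h\|\le\|v_{h+1}\|+\sqrt{\mathbb E_\pi D_h}.$$
The claim follows from $\|v_{H+1}\|^2=\operatorname{Var}(Z^\pi)$ and $\mathbb E_\pi w_h\le\|v_h\|^2$. ∎

## C Proof of the Hidden Path Lemma

When one block is under discussion we drop its subscript. Write $R_u=R_0+u(R_1-R_0)$, and write $\langle R\rangle=\sum_\omega R(\omega)\,\omega$ for the mixture with weights $R$. The vectors $R_{1/p}$ and $R_{2/p}$ are probability vectors in both kinds of block. In a regular block, $R_u\ge R_0/2$ for all $|u|\le4$.

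### C.1 States and the function class

Costs are paid only at step $H$. The initial state has the actions *safe* and *enter*, which give the two policies. Every other state has one action.

For $0\le b\le B$, let $h_b=2+2(B-b)$. Block $b\ge1$ occupies steps $h_b$ and $h_b+1$, so the blocks are traversed in decreasing order.

Each step has an index set $I_h$:

| Step | $I_h$ |
|---|---|
| $1$ | $I_2$ |
| $h_b$, for $b\ge1$ | $\{\star\}\cup\{0,\dots,b\}$ |
| $h_b+1$, for $b\ge1$ | $\{\star_1,\dots,\star_{K_b}\}\cup\{0,\dots,b-1\}$ |
| $h_0,\dots,H$ | $\{\star,0\}$ |

Every state $x$ at step $h\ge2$ has a *profile* $\varphi_x$, which assigns a law on $[0,1]$ to each $i\in I_h$. The class is
$$\mathcal Z_h=\{z_h^i:i\in I_h\},\qquad z_h^i(x)=\varphi_x(i).$$
Each of the following states has $\varphi(i)=\mu_i$ at every numeric index $i$.

| State | Step | Profile at the starred indices |
|---|---|---|
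| hub $b$, for $0\le b\le B$ | $h_b$ | $\star\mapsto\mu_b$ |
| typed state $t\in\{0,1\}^K$ | $h_b+1$ | $\star_k\mapsto\langle R_{t_k/p}\rangle$ |
| $\mathsf N(\vec\omega)$, for $\vec\omega\in\Omega^K$ | $h_b+1$ | $\star_k\mapsto\omega_k$ |
| $\mathsf N(\omega)$, for $\omega\in\Omega$ | $h_b+2$ | $\star\mapsto\omega$ |

Typed states and hubs $b\ge1$ are called *main* states. Each comes in $4S$ labeled copies with the same profile. All other states after step 1, including hub 0, are called *free* and are identified with their profiles.

The action *enter* leads to hub $B$. The action *safe* leads to the free state whose profile is constantly $\delta_y$, where $y$ is the mean of $\mu_0$ plus $2\varepsilon$. At the initial state, each action inherits the profile of the state it leads to.

### C.2 Transitions and completeness

A model consists of a bit $\theta$, a coordinate $j_b\in[K_b]$ for each block, and a set $O_h\subset[4S]$ of $S$ labels for each step. Every transition into a main state at step $h$ draws its label uniformly from $O_h$.

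The model determines maps $\tau_h:I_{h+1}\to I_h$, all of which fix the numeric indices.

- At step $h_b+1$, with $b\ge1$, the map sends $\star$ to $\star_{j_b}$.
- At step $h_b$, with $b\ge1$ and $\theta=1$, it sends every $\star_k$ to $\star$.
- At step $h_b$, with $b\ge1$ and $\theta=0$, it sends $\star_{j_b}$ to $b-1$ and every other $\star_k$ to $b$.
- At all other steps it is the identity.

At step $H$, the cost at $x$ has law $\varphi_x(\star)$, so the backup of zero is $z_H^\star$. We choose the transitions so that
$$\mathbb E[\varphi_{x'}(i)\mid x]=\varphi_x(\tau_h(i))\qquad\text{for all }x\text{ and }i\in I_{h+1}.\tag6$$
This says that the backup of $z_{h+1}^i$ is $z_h^{\tau_h(i)}$, which gives Assumption 3.1. It holds at the initial state by definition.

**Free states.** The free state $\varphi$ moves to the free state $\varphi\circ\tau_h$, so (6) holds. We close the state space under these moves for all models. It is then finite and common to the family. Every state off the safe branch still has $\varphi(i)=\mu_i$ at numeric indices, so at main states we need only check (6) at starred indices.

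**The visible kernel.** Define a kernel $\bar P$ on the main states of block $b$, ignoring labels and writing $j=j_b$.

A typed state $t$ moves to hub $b-1$ with probability $\frac12$. Otherwise it moves to $\mathsf N(\omega)$ with $\omega\sim R_{2t_j/p}$. This satisfies (6), because
$$\tfrac12\langle R_0\rangle+\tfrac12\langle R_{2t_j/p}\rangle=\langle R_{t_j/p}\rangle.$$

Hub $b$ moves with probability $\frac12$ to a typed state with independent $\operatorname{Ber}(p)$ coordinates. Otherwise it moves to $\mathsf N(\vec\omega)$ with independent $R_1$ coordinates. When $\theta=0$, coordinate $j$ is modified:

- in a regular block, $\omega_j\sim R_{-1}$;
- in a seed, $t_j=0$ and $\omega_j\sim R_0$.

An unmodified coordinate has expected profile $\langle R_1\rangle=\mu_b$. A modified one has expected profile $\langle R_0\rangle=\mu_{b-1}$, using $\frac12R_1+\frac12R_{-1}=R_0$ in the regular case. So (6) holds again.

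**The true kernel.** Define a second kernel $P^{\rm on}$. When $\theta=0$:

- hub $b$ moves to a typed state with $t_j=0$ and the other coordinates independent $\operatorname{Ber}(p)$;
- a typed state with $t_j=0$ moves to hub $b-1$.

In all other cases $P^{\rm on}=\bar P$. The same computations show that $P^{\rm on}$ satisfies (6). Moreover $P^{\rm on}\le4\bar P$.

A main state with label in $O_h$ follows $P^{\rm on}$, and any other main state follows $(4\bar P-P^{\rm on})/3$. Both are probability kernels satisfying (6), and their average over a uniform label is $\bar P$.

### C.3 Returns, coverage and class sizes

By (6), the return of *enter* is found by applying $\tau_{H-1},\dots,\tau_1$ to $\star$. If $\theta=1$, the index stays starred and the return has law $\mu_B$. If $\theta=0$, block 1 sends it to the index 0, where it stays, and the return has law $\mu_0$. So *enter* is optimal when $\theta=0$ and *safe* is optimal when $\theta=1$, each by a margin of $2\varepsilon$.

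Let $\nu_1$ be uniform on the two actions. For $2\le h<h_0$, let $\nu_h$ put mass $8/C$ on the main states, with a uniform label and, at typed steps, independent $\operatorname{Ber}(p)$ coordinates. For $h\ge h_0$, put that mass on the free state with constant profile $\mu_0$. The remaining mass, at least $\frac12$, is on the safe state.

The safe policy has concentrability at most 2. When $\theta=0$, the entering policy follows $P^{\rm on}$. Before step $h_0$, its occupancy is the main-state part of $\nu_h$, conditioned on a label in $O_h$ and, at typed steps, on $t_j=0$. From step $h_0$ on, it is at the state with constant profile $\mu_0$. Its concentrability is therefore at most $4\cdot2\cdot C/8=C$. This proves item 1.

We have $|I_h|\le HK_b$ at step $h_b+1$ for $b\ge1$, and $|I_h|\le H$ elsewhere. This gives the bound on $|\mathcal Z|$.

Now let block $b$ be neutral. We claim that at step $h_b+1$ all the functions $z^{\star_k}$ have the same mean function. At typed states and at $\mathsf N(\vec\omega)$, each is a mixture of laws in $\Omega$, and these have a common mean. Any other state at this step has profile $\varphi\circ\tau_{h_b}$, for a free state $\varphi$ and some model.

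- If that model has $\theta=1$, the value at $\star_k$ is $\varphi(\star)$ for all $k$.
- If it has $\theta=0$, the value is $\varphi(b-1)$ or $\varphi(b)$. These are either both $\delta_y$, or they are $\mu_{b-1}$ and $\mu_b$, which have the same mean.

Hence $|\mathcal F_{h_b+1}|\le b+1\le H$, which proves item 2.

### C.4 Indistinguishability

We use a second-moment form of soft covering (Wyner, 1975).

**Lemma C.1.** Given a random variable $W$, let $T_1,\dots,T_K$ be independent with law $\lambda(\cdot\mid W)$. Change the law of one uniformly chosen $T_j$ to $P(\cdot\mid W)\ll\lambda(\cdot\mid W)$. This changes the law of $(W,T_1,\dots,T_K)$ in total variation by at most
$$\mathbb E\min\Big\{1,\tfrac12\sqrt{\Gamma(W)/K}\Big\},\qquad\text{where }\Gamma(W)=\mathbb E_\lambda\big[(\mathrm dP/\mathrm d\lambda)^2\mid W\big].$$

*Proof.* Given $W$, the likelihood ratio is an average of $K$ independent variables with mean one and variance at most $\Gamma(W)$. Apply Cauchy–Schwarz. ∎

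Draw all $j_b$ and $O_h$ independently and uniformly. View $O_h$ as one of four colors, and a uniform label as a uniform label of a uniform color. By Lemma 4.2, at a cost of $4HN^2/S$ in total variation, we may assume that labels are independent noise and that sampled main states follow $\bar P$.

The two datasets of block $b$ then depend only on $(\theta,j_b)$. Given $\theta$, they are independent across blocks. All other datasets have a law that does not depend on the model.

Fix a block. For each of its $2N$ tuples, let $W$ record whether the tuple starts at a main state, which of the two branches of $\bar P$ it takes, and the value $\omega$ if it moves from a typed state to $\mathsf N(\omega)$. Let $T_k$ list the $k$-th coordinates of all the vectors $t$ and $\vec\omega$ in these tuples.

Apart from labels, the data are a function of $(W,T_1,\dots,T_K)$. The law of $W$ depends on neither $\theta$ nor $j$. Given $W$ and $j$, the $T_k$ are independent. For $k\ne j$ they have a common product law $\lambda$, with factors $\operatorname{Ber}(p)$ and $R_1$.

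So Lemma C.1 compares both values of $\theta$ with the same reference law. Since tuples are independent, $\Gamma=\prod_i\Gamma_i$ with one independent factor per tuple. A tuple that does not start at a main state has $\Gamma_i=1$.

**Regular blocks.** Here $\Gamma_i=1$ unless the tuple takes an $\mathsf N$ branch, which has probability $4/C$.

- From a hub, $\Gamma_i\le1+\chi^2(R_{-1}\|R_1)\le1+8\chi$.
- From a typed state, $\omega$ has law $R_2$. The posterior of $t_j$ has density $1\pm2(R_1(\omega)-R_0(\omega))/R_2(\omega)$ with respect to $\operatorname{Ber}(\frac12)$. So $\Gamma_i$ has conditional mean $1+4\sum_\omega(R_1-R_0)^2/R_2\le1+8\chi$.

Thus $\mathbb E\Gamma\le(1+32\chi/C)^{2N}\le\exp(64N\chi/C)$. By Jensen's inequality and the choice of $K$, the distance to the reference law is at most $1/(20H)$.

**The seed.** A tuple that moves from a typed state to $\mathsf N(\omega)$, with $\omega$ the second element of $\Omega$, reveals that $t_j=1$ and has $\Gamma_i=1/p$. Each of the $N$ tuples at that step does so with probability $4p/C$. Every other tuple from a main state has $\Gamma_i\le1/(1-p)\le e^{2p}$. Hence
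$$\mathbb E\log\Gamma\le\frac{32Np}C+\frac{4Np}C\log\frac1p\le J:=\frac{32N}C\,p\log\frac ep.$$
Since $\Gamma\ge1$, Markov's inequality gives $\Gamma\le e^{20J}\le K/100$ with probability at least $19/20$. The distance to the reference law is therefore at most $\frac1{20}+\frac1{20}=\frac1{10}$.

Summing over blocks, the data law under each $\theta$ is within $B/(20H)+1/10\le1/8$ of a common law. For large $S$, the two hypotheses are thus within total variation $1/3$. Under one of them, and hence on some model, the learner puts mass at least $\frac12$ on the wrong action with probability at least $1/3$. Its error is then at least $\varepsilon$, which proves item 3. ∎
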